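\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{An elementary proof of the moment conditions\\ for static basket arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of d'Aspremont's (2003) characterization of the
prices that a measure on $\R_+^n$ can assign to assets, basket straddles
and their products, and of the theorem of Putinar \& Vasilescu (1999)
behind it. An explicit partition of unity by sums of squares turns both
into Hausdorff's moment problem on a simplex, which the multinomial
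formula solves. No operator theory, Positivstellensatz or extension
theorem for positive functionals is used. We also correct the statement
of the characterization and show that the corrections are necessary.

\textbf{Keywords}: Static Arbitrage, Basket Options, Moment Problem,
Dimensional Extension.
\end{abstract}

\section{Introduction}

Let $e_0,\ldots,e_{n+m}$ be the payoffs of $n$ assets and $m+1$ basket
straddles, as functions of the asset prices $x\in\R_+^n$, and let $\Sg$
be the semigroup of their products. Given $f:\Sg\to\R$, we ask whether
there is a measure $\nu$ such that
\begin{equation}\label{eq:rep}
f(s)=\int_{\R_+^n}s(x)\,d\nu(x),\quad\mbox{for all }s\in\Sg .
\end{equation}

The main theorem of d'Aspremont \cite[Th.~6]{dA03} answers this question:
$f$ must have a suitable positive semidefinite extension to
$\Sg\times\N$, and $\nu$ is unique exactly when the extension is. A
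companion result \cite[Th.~3]{dA03} treats compact supports. These
theorems are the basis of the semidefinite bounds on basket prices in that
paper. The proof of the main one adapts the dimensional extension method of
\cite{PV99}. It goes through the Nullstellensatz, a Hilbert space
completion, a Nelson-type commutativity criterion and the joint spectral
theorem for unbounded operators.

Our proof rests on one identity. With $\theta=(1+|X|^2)^{-1}$ in $d$
variables and $c=(2d)^{-1/2}$,
\begin{equation}\label{eq:unity}
1=\frac{\theta}{2}+\sum_i\frac{\theta}{2}(X_i+c)^2
+\sum_i\frac{\theta}{2}(X_i-c)^2 .
\end{equation}
The $2d+1$ terms are sums of squares, so a positive semidefinite
functional is nonnegative on all their products. Applying it to the
expansion of the $N$th power of (\ref{eq:unity}) therefore gives
nonnegative weights on a grid in a simplex, and these converge to a
measure. The variables $X_i$ are ratios of linear forms in the same terms,
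which brings this measure back to $\R^d$. Beyond basic integration, we
use only Weierstrass approximation and the weak compactness of the
measures of given mass on a simplex.

Proofs of theorems of this type without unbounded operators are known.
The closest is the localization method of Marshall \cite{Ma03,Ma14} (see
also \cite{GKM16}). It applies an Archimedean Positivstellensatz to a
subalgebra of bounded fractions, then obtains the measure from a
Haviland-type extension theorem. Rational moment problems are also treated
in \cite{CMN11}, and in \cite{Sc15} through the fibre theorem. We keep the
idea of working with bounded fractions first, which also appears in
\cite[\S3]{PV99} and \cite{Va05}, but identity (\ref{eq:unity}) makes both
the Positivstellensatz and the extension theorem unnecessary.

Several other ingredients come from work on compact sets.
Lemma~\ref{lem:simplex} and its proof are classical \cite{Ha23,HS33}, and
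the proof of \cite[Th.~3]{dA03} relies on an abstract relative of it
\cite{Mas77}. Generators that add up to one are used in \cite{Sw02} to
reduce positivity on compact sets to P\'olya's theorem. The semiring
generated by $1-|X|^2$ and the squares $(1\pm X_i)^2$ is used for the ball
in \cite[Ex.~4.1]{SS24}, and our compact case uses the same generators up
to scaling. Our contribution is the direct reduction of the unbounded
problem to the simplex, in which existence and support are read from a
single formula and uniqueness is immediate.

Section two sets up the market, solves the moment problem on a simplex,
and proves the compact and unbounded theorems. The unbounded case does not
depend on the compact one. The statements printed in \cite{dA03} need
small corrections, and section three shows by examples that each of these
is forced.

\section{Static arbitrage constraints}

\subsection{Market structure}

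The assets have payoffs $e_i(x)=x_i$ for $i=1,\ldots,n$. The straddles
have payoffs $e_j(x)=|w_j^Tx-K_j|$ for $j\in J=\{0,n+1,\ldots,n+m\}$, with
$w_j\in\R^n$ and $K_j\in\R$. Put $d=n+m+1$ and $e=(e_0,\ldots,e_{n+m})$, so
that $\Sg$ consists of the functions $e^\alpha$, $\alpha\in\N^d$, where
$0\in\N$. Measures are finite Borel measures, positive unless called
signed, and an integral representation includes integrability. A solution
of (\ref{eq:rep}) is a probability measure when $f(1)=1$.

Let $X=(X_0,\ldots,X_{n+m})$ be indeterminates. To $f:\Sg\to\R$ we attach
the linear form $L_f$ on $\R[X]$ given by $L_f(X^\alpha)=f(e^\alpha)$. The
link between straddles and assets is recorded by the nonnegative polynomial
\[
h=\sum_{j\in J}\Bigl(X_j^2-\bigl(w_j^T(X_1,\ldots,X_n)-K_j\bigr)^2\Bigr)^2 .
\]
Indeed, $e$ is a homeomorphism from $\R_+^n$ onto
\begin{equation}\label{eq:graph}
e(\R_+^n)=\{u\in\R_+^d:\ h(u)=0\},
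\end{equation}
with inverse $u\mapsto(u_1,\ldots,u_n)$.

We call $f$ \emph{consistent} if $L_f(h)=0$. The portfolio $h(e)$ pays
zero in every state, so this is automatic whenever $f$ extends linearly to
the span of the payoff functions, and in particular under (\ref{eq:rep}).
It is implicit in \cite{dA03}, where polynomials in the payoffs are
identified with functions of $x$.

\subsection{Moments on a simplex}

A real function $\varphi$ on a commutative semigroup is \emph{positive
semidefinite} if all finite matrices $(\varphi(s_is_j))$ are. We will use
the corresponding notion for linear forms.

\begin{definition}
Let $L$ be a linear form on a commutative unital $\R$-algebra $\A$. An
element $g\in\A$ is \emph{$L$-positive} if $L(ga^2)\geq0$ for all
$a\in\A$. The form $L$ is \emph{positive semidefinite} if $1$ is
$L$-positive.
\end{definition}

The $L$-positive elements form a convex cone that is stable under
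multiplication by squares. Recall also that, by Weierstrass approximation,
a signed measure on a compact subset of Euclidean space is determined by
its moments.

\begin{lemma}[Hausdorff]\label{lem:simplex}
Let $t_1,\ldots,t_r\in\A$ add up to $1$, and let $L$ be a linear form on
$\A$ with $L(t^\alpha)\geq0$ for all $\alpha\in\N^r$. Then there is a
measure $\mu$ on $\Delta=\{z\in\R_+^r:\sum_jz_j=1\}$ such that
$L(q(t))=\int q\,d\mu$ for every polynomial $q$.
\end{lemma}

\begin{proof}
By the multinomial formula, the positive measures
\[
\mu^{(N)}=\sum_{|\alpha|=N}\frac{N!}{\alpha!}\,L(t^\alpha)\,\delta_{\alpha/N}
\]
on $\Delta$ all have mass $L(1)$. Write $(N)_k=N(N-1)\cdots(N-k+1)$ and
$(\alpha)_\gamma=\prod_j(\alpha_j)_{\gamma_j}$. Fix $\gamma\in\N^r$, apply
$z^\gamma\partial^\gamma$ to the expansion of $(z_1+\cdots+z_r)^N$, and
substitute $t$ for $z$:
\[
\sum_{|\alpha|=N}\frac{N!}{\alpha!}\,(\alpha)_\gamma\,t^\alpha
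=(N)_{|\gamma|}\,t^\gamma .
\]
Now apply $L$ and divide by $N^{|\gamma|}$. Since
$(\alpha)_\gamma/N^{|\gamma|}=(\alpha/N)^\gamma+O(1/N)$ uniformly in
$\alpha$, we get $\int z^\gamma d\mu^{(N)}\to L(t^\gamma)$. Take for $\mu$
the limit of a weakly convergent subsequence.
\end{proof}

\subsection{The compact case}

For $\beta\geq0$, let $\Omega_\beta=\{x\in\R_+^n:\sum_ie_i(x)\leq\beta\}$.
This set is compact. It contains a given compact set $K\subset\R_+^n$ when
$\beta=\sup_K\sum_ie_i$, which is the choice made in \cite[Th.~3]{dA03}.

\begin{theorem}\label{th:compact}
A function $f:\Sg\to\R$ has a representation (\ref{eq:rep}) by a measure
$\nu$ on $\Omega_\beta$ with prescribed prices $\int e_i\,d\nu=p_i$,
$i=1,\ldots,n+m$, if and only if it is consistent and:
\begin{enumerate}
\item[(i)] $f$ is positive semidefinite,
\item[(ii)] $s\mapsto f(e_is)$ is positive semidefinite for $i=0,\ldots,n+m$,
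\item[(iii)] $s\mapsto\beta f(s)-\sum_{i=0}^{n+m}f(e_is)$ is positive semidefinite,
\item[(iv)] $f(e_i)=p_i$ for $i=1,\ldots,n+m$.
\end{enumerate}
The measure $\nu$ is then unique.
\end{theorem}

\begin{proof}
The conditions are necessary because the quadratic forms in (i)--(iii) are
integrals of nonnegative functions, and $\nu$ is unique because $\Sg$
contains all monomials in $x$.

Conversely, with $L=L_f$, conditions (i)--(iii) say that $1$, the $X_i$ and
$\beta-\sum_iX_i$ are $L$-positive. With $b=\beta+1$, so are $b\pm X_i$, and
hence so is
\[
2b\,(b^2-X_i^2)=(b-X_i)^2(b+X_i)+(b+X_i)^2(b-X_i).
\]
The $2d+1$ polynomials
\[
t_*=\frac{1}{2db^2}\sum_i(b^2-X_i^2),\qquad
t_i^\pm=\frac{(b\pm X_i)^2}{4db^2}
\]
add up to $1$. Any product of them is a square or $t_*$ times a square, so
Lemma~\ref{lem:simplex} provides a measure $\mu$. As
$X_i=db\,(t_i^+-t_i^-)$, the image of $\mu$ under
$z\mapsto(db\,(z_i^+-z_i^-))_i$ is a compactly supported measure $\lambda$
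on $\R^d$ that represents $L$.

If $g$ is $L$-positive, then $\int ga^2d\lambda\geq0$ for all polynomials
$a$. Letting $a$ tend to $\max(-g,0)$ uniformly on the support shows that
$g\geq0$ almost everywhere. Also $\int h\,d\lambda=0$. By
(\ref{eq:graph}), $\lambda$ is the image under $e$ of a measure $\nu$ on
$\Omega_\beta$. This measure satisfies (\ref{eq:rep}), and has the
prescribed prices by (iv).
\end{proof}

\subsection{The unbounded case}

Let $\A_\theta$ be the quotient of $\R[X,y]$ by the ideal generated by
$\sigma=y(1+|X|^2)-1$, and let $\theta$ be the class of $y$. Each
$a\in\A_\theta$ defines a continuous function on $\R^d$, with
$\theta(u)=(1+|u|^2)^{-1}$. The following statement is the theorem of
Putinar and Vasilescu (see \cite[Th.~2.5, Cor.~2.6]{PV99}). It takes the
place of \cite[Lemma~4 and Prop.~5]{dA03}.

\begin{proposition}\label{prop:measure}
Let $L$ be a positive semidefinite linear form on $\A_\theta$. There is a
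unique measure $\lambda$ on $\R^d$ such that $L(a)=\int a\,d\lambda$ for all
$a\in\A_\theta$. Every $L$-positive element is nonnegative
$\lambda$-almost everywhere, and $\A_\theta$ is dense in $L^2(\lambda)$.
\end{proposition}

\begin{proof}
With $c=(2d)^{-1/2}$, let $t$ be the family of terms in (\ref{eq:unity}):
\[
t_*=\frac{\theta}{2},\qquad t_i^\pm=\frac{\theta}{2}(X_i\pm c)^2 .
\]
They add up to $\theta(\frac12+|X|^2+dc^2)=1$. They are sums of squares,
because $\theta=\theta^2+\sum_i(\theta X_i)^2$, hence so are all the
products $t^\alpha$. Moreover $t_*$ is invertible, and
\[
X=\xi(t),\quad\mbox{where }\ \xi_i(z)=\frac{z_i^+-z_i^-}{4c\,z_*}.
\]

If $a$ is $L$-positive, Lemma~\ref{lem:simplex} applies to the form
$L(a\,\cdot)$. Any $a=\frac14(a+1)^2-\frac14(a-1)^2$ is a difference of two
$L$-positive elements. So for every $a\in\A_\theta$ there is a signed
measure $\mu_a$ on $\Delta$, positive when $a$ is $L$-positive, such that
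\[
\int q\,d\mu_a=L(a\,q(t)),\quad\mbox{for every polynomial }q .
\]
Comparing moments gives $\mu_a=z_*\,\mu_{a/t_*}$. Every $\mu_a$ is
therefore concentrated on $\{z_*>0\}$, where $\xi$ is defined.

Let $a=F(X,\theta)$ with $F\in\R[X,y]$, and write the Laurent polynomial
$F(\xi(z),2z_*)$ as $q(z)/z_*^k$. Substituting $t$ for $z$ gives
$t_*^ka=q(t)$, so $z_*^k\mu_a=q\,\mu_1$, again by comparing moments. We may
divide by $z_*^k$, since both $\mu_a$ and $\mu_1$ are concentrated on
$\{z_*>0\}$. This gives $\mu_a=F(\xi,2z_*)\,\mu_1$, and the density is
integrable because $|\mu_a|$ is finite. The choice $F=\sigma$, for which
$a=0$, shows that $2z_*=\theta(\xi(z))$ for $\mu_1$-almost every $z$. Hence
\begin{equation}\label{eq:density}
\mu_a=(a\circ\xi)\,\mu_1,\quad\mbox{for all }a\in\A_\theta .
\end{equation}
Let $\lambda$ be the image of $\mu_1$ under $\xi$. Taking total masses in
(\ref{eq:density}) gives $L(a)=\int a\,d\lambda$. If $a$ is $L$-positive,
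then $\mu_a\geq0$, so $a\geq0$ $\lambda$-almost everywhere.

Finally, let $\lambda'$ be any measure representing $L$. Its image under
$t:\R^d\to\Delta$ has the moments of $\mu_1$, so it equals $\mu_1$. Since
$\xi\circ t$ is the identity, $\lambda'=\lambda$. For the same reason,
$\varphi\mapsto\varphi\circ t$ is an isometry from $L^2(\mu_1)$ onto
$L^2(\lambda)$. It maps the polynomials, which are dense, into $\A_\theta$.
\end{proof}

The main theorem \cite[Th.~6]{dA03} is a translation of this proposition.
We regard $\Sg\times\N$ as a semigroup with $(s,k)(s',k')=(ss',k+k')$.

\begin{theorem}\label{th:main}
A function $f:\Sg\to\R$ has a representation (\ref{eq:rep}) by a measure
$\nu$ on $\R_+^n$ if and only if it is consistent and there is a function
$p:\Sg\times\N\to\R$ such that:
\begin{enumerate}
\item[(i)] $p(s,0)=f(s)$ for all $s\in\Sg$,
\item[(ii)] $p$ is positive semidefinite,
\item[(iii)] $(s,k)\mapsto p(e_is,k)$ is positive semidefinite for $i=0,\ldots,n+m$,
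\item[(iv)] $p(s,k)=p(s,k+1)+\sum_{i=0}^{n+m}p(e_i^2s,k+1)$ for all $(s,k)$.
\end{enumerate}
For consistent $f$, the formula
\begin{equation}\label{eq:p}
p(s,k)=\int_{\R_+^n}s(x)\Bigl(1+\sum_{i=0}^{n+m}e_i(x)^2\Bigr)^{-k}d\nu(x)
\end{equation}
is a bijection between the representing measures $\nu$ and these functions
$p$. In particular, $\nu$ is unique if and only if $p$ is unique.
\end{theorem}

\begin{proof}
If $\nu$ represents $f$, then $L_f(h)=\int h(e)\,d\nu=0$. The function
(\ref{eq:p}) satisfies (i) and (iv) by inspection. It satisfies (ii) and
(iii) because the quadratic forms involved are integrals of a square, or of
$e_i$ times a square.

Conversely, let $f$ be consistent and let $p$ satisfy (i)--(iv). Define a
linear form on $\R[X,y]$ by $L(X^\alpha y^k)=p(e^\alpha,k)$. By (iv), $L$
vanishes on the multiples of $\sigma$, so it is a form on $\A_\theta$. By
(ii) it is positive semidefinite, and by (iii) every $X_i$ is $L$-positive.
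The measure $\lambda$ of Proposition~\ref{prop:measure} is thus
concentrated on $\R_+^d$, and $\int h\,d\lambda=L_f(h)=0$ by (i). By
(\ref{eq:graph}), $\lambda$ is the image under $e$ of a unique measure $\nu$
on $\R_+^n$. This measure satisfies (\ref{eq:p}), hence (\ref{eq:rep}). If
$\nu'$ also satisfies (\ref{eq:p}), its image under $e$ represents $L$ and
so equals $\lambda$, whence $\nu'=\nu$.
\end{proof}

\section{Comparison with the original statements}

The examples below account for the differences between
Theorems~\ref{th:compact} and~\ref{th:main} and their printed versions.
They all have $n=1$, $m=0$, $e_0=|x-1|$ and $e_1=x$. The functions
$e^\alpha$ are then distinct, as their orders of vanishing at $1$ and $0$
show. Every $u\in\R^2$ therefore defines functions
\[
f_u(e^\alpha)=u^\alpha,\qquad p_u(s,k)=f_u(s)\,(1+|u|^2)^{-k}.
\]
These satisfy (i), (ii) and (iv) of Theorem~\ref{th:main}, and satisfy
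(iii) for each $i$ with $u_i\geq0$.

\subsection{Corrections}

\paragraph{The sign in (iv).}
The sum carries a minus sign in the statement of \cite[Th.~6]{dA03},
although the proof there uses (\ref{eq:p}). With the minus sign, the moments
of $\nu=\delta_0$ would have no extension $p$. Indeed, for
$g=1-X_0^2-X_1^2$, the form $L$ on $\R[X,y]$ would satisfy $L(g^2)=0$ and
$L(yg)=L(1)=1$, contradicting the Cauchy--Schwarz inequality.

\paragraph{The range in (iii).}
In \cite[Th.~6]{dA03} this condition is imposed on the assets only, whereas
\cite[Th.~3]{dA03} imposes it on the straddles too. The full range is
needed. For $u=(-1,0)$, the function $f_u$ is consistent and (iii) holds
for $i=1$, but the straddle has price $-1$.

\paragraph{Consistency.}
For $u=(0,0)$, conditions (i)--(iv) of Theorem~\ref{th:main} hold, as do
those of Theorem~\ref{th:compact} with $p_1=0$. No measure represents $f_u$,
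since $f_u(1)=1$ and $f_u(e_0)+f_u(e_1)=0$, while $e_0+e_1\geq1$.

\paragraph{The support in the compact case.}
In \cite[Th.~3]{dA03} the measure is placed on $K$, but the conditions
depend on $K$ only through $\beta$. Take $K=\{0,1\}$, so that $\beta=1$, and
$p_1=1/2$. The moments of $\delta_{1/2}$ satisfy all the conditions, and no
measure on $K$ has these moments.

\subsection{Representation by semicharacters}

The second and third examples arise because $\Sg$ has semicharacters
(multiplicative maps $\rho:\Sg\to\R$ with $\rho(1)=1$) that are not point
evaluations. If the conclusion of \cite[Th.~6]{dA03} is read on the set of
all semicharacters, only the sign needs correcting, and our proof covers
that reading as well.

To see this, drop consistency and assume (iii) only for $i=1,\ldots,n$.
Proposition~\ref{prop:measure} still gives a unique measure $\lambda$ on
$\R^d$ representing $L$, with $u_1,\ldots,u_n\geq0$ almost everywhere.
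Whenever $e^\alpha=e^\gamma$ in $\Sg$, we have
\[
\int(u^\alpha-u^\gamma)^2d\lambda
=f(e^{2\alpha})-2f(e^{\alpha+\gamma})+f(e^{2\gamma})=0 .
\]
There are countably many such relations, so $e^\alpha\mapsto u^\alpha$ is a
well defined semicharacter for almost every $u$. Identify each
semicharacter $\rho$ with the point $(\rho(e_i))_i\in\R^d$. The proof of
Theorem~\ref{th:main}, with $\rho(s)$ in place of $s(x)$, then gives a
bijection between the extensions $p$ and the measures that represent $f$ on
the semicharacters with $\rho(e_1),\ldots,\rho(e_n)\geq0$.

\end{document}
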